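\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Hiding in the Crowd:\\
Infinite Divisibility and Optimal Allocation under Scalable Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator wants to serve commitment-limited users cheaply, but an entrant can
imitate them with any number of accounts. We ask when an anonymous mechanism
can keep the entrant out while charging users less per unit than the entrant's
value. With risk neutrality, a known prior, and an entrant who does not observe
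realized demand, this is possible if and only if the random population of users
is not infinitely divisible. We then optimize over all anonymous mechanisms that
deter entry, in the large-market limit of Poisson arrivals with an uncertain
rate. A dual formula gives the optimal user surplus, and pro-rata rules that use
only own and total commitments approach it. With abundant liquidity, users pay a
fraction $\theta$ of the entrant's value that depends only on the law of the
rate. It is $1$ for gamma and lognormal laws, $\log 2$ for the uniform law on
$(1,2)$, and $0$ for the uniform law on $(0,1)$. Suppose also that demand can be
arbitrarily low and that users draw independent private values from a finite set
whose maximum exceeds the entrant's value. Then entry adds exactly one
constraint on limit outcomes that allocate the whole supply: the average price
must be at least $\theta$ times the entrant's value.
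\end{abstract}

\section{Introduction}

Tickets and compute time sold below their commercial value attract automated
buyers \citep{BudishBhave2023}. When accounts are free, the simple remedy is to
charge what the opportunity is worth to such an entrant, which abandons the low
price. \citet{Odahara2026} showed that an operator can do better by making
refunds and allocation depend on observed congestion. In that paper's two-user
benchmark, intended users pay about $0.38$ per allocated unit, and an entrant
with value $0.95$ stays out. The optimality theorem assumes a known number of
users and covers rules that compare each account only with its strongest rival.
It leaves open which feature of demand makes such screening possible, and what
an unrestricted operator should do.

The feature is a failure of infinite divisibility. A population is infinitely
divisible when it consists of a Poisson number of independent groups, such as
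households or fan communities. An entrant can then simulate one more group. The
simulated group faces the same distribution of rivals as a real one, so any
discount offered to users is also a profit for the entrant. We prove that this
is the only obstacle. For every other population, an explicit rebate has
positive expected value for users and nonpositive expected value for every
portfolio of entrant accounts.

In large markets the same reasoning determines the optimal price. The entrant
can imitate part of demand, and with abundant liquidity users pay the entrant's
value on exactly that part. The answer is not governed by how dispersed demand
is. A known arrival rate and an exponentially distributed rate both force the
full price, whereas a rate that is uniform on $(0,1)$ permits free allocation in
the limit.

\paragraph{Contributions.}
There are three main results. Theorem~\ref{thm:boundary} proves the divisibility
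criterion for every finite population with finite mean size, allowing correlated
capacities, arbitrary messages, and multiple accounts for all participants.
Theorem~\ref{thm:optimal} finds the limiting optimal surplus in Poisson markets,
for every positive random rate with finite mean and every level of liquidity.
Rules that ignore account counts approach it, so count independence is a
conclusion here and need not be assumed. Theorem~\ref{thm:values} adds finitely
many independent private values, the highest above the entrant's. If liquidity
is abundant and demand can be arbitrarily low, entry restricts full-allocation
limit outcomes only through a floor on the average price. Premium sales can
therefore protect a free lottery.

\paragraph{Scope and interpretation.}
Payoffs are linear, the operator knows the prior and can commit, and losing
accounts may forfeit their commitments. The entrant does not observe realized
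demand. We optimize over equilibria in which it stays out and do not claim that
the equilibrium is unique. Section~\ref{sec:values} shows that this covers free
entry; paying a lone entrant to restrain itself is not covered. In a finite
market that is not infinitely divisible, we prove that a discount exists but do
not compute the optimum.

\paragraph{Relation to prior work.}
The commitment technology, the objective, and the three-band dual certificate
come from \citet{Odahara2026}. Its appendix attains the first best from exact
counts when the population size is known, and gives a sufficient condition for
the first best to fail when two sizes are possible. It notes that this does not
settle whether counts are useful in general.

False-name bidding was analyzed by \citet{Yokoo2004} and, under a prior, by
\citet{Gafni2020}. \citet{Pan2024} show by example that Bayesian Sybil-proofness
admits more mechanisms than its ex post counterpart.
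\citet{Mazorra2023a,Mazorra2023b} show that information about the number of
players can improve Sybil-proof reward sharing, and \citet{Zeng2026} designs
revenue-optimal auctions that deter shills under population uncertainty. We know
of no earlier characterization of the priors under which outside entry can be
deterred at a discount, or of the optimal discount. Pro-rata rules are well known
to be neutral to account splitting \citep{Mazorra2023a}; see
\citet{Johnson2023} for the induced games. Counting payments as losses follows
the money-burning literature \citep{Hartline2008}.

A participant's own presence shifts her beliefs about market size
\citep{McAfee1987,Milchtaich2004}. \citet{Myerson1998} characterized Poisson
games by the property that a single player views her rivals as an outsider views
the whole population. Our impossibility result applies that idea to groups. Our
rebates are bets in the spirit of \citet{Cremer1988}, except that the party being
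screened can move the statistic on which it bets. The duality between deterrence
and undetectable deviations is familiar from \citet{Rahman2012}. The convolution
criteria for infinite divisibility are due to \citet{Katti1967} and
\citet{Steutel1973}.

\section{Model and Mechanism Class}
\label{sec:model}

The operator has supply $Q>0$ of a divisible opportunity. For $Q=1$, shares can
be read as probabilities of receiving one indivisible unit. The intended users
form a finite random multiset $\xi$ of commitment capacities in $(0,1]$. Their
number $N$ satisfies $0<\E N<\infty$. Each user values a unit at $v_C$, and the
entrant values it at $v_D\in(0,v_C)$. These values and the law of $\xi$ are
common knowledge.

\paragraph{Mechanisms.}
Each account sends a message $m$ from a standard Borel space chosen by the
operator. The message carries a commitment $a(m)\in[0,1]$. Given the finite
multiset $\eta$ of all messages, a measurable mechanism assigns each $m\in\eta$
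an expected allocation $x(m,\eta)$ and an expected retained burden $r(m,\eta)$,
with
\[
 x(m,\eta)\ge0,\qquad \sum_{m\in\eta}x(m,\eta)\le Q,\qquad
 0\le r(m,\eta)\le a(m).
\]
No other restriction is imposed. A portfolio is a finite multiset $\beta$ of
messages. Against rival messages $\eta$, it gives an owner with value $v$
\[
 \Pi_v(\beta\mid\eta)=\sum_{m\in\beta}
 \bigl[v\,x(m,\beta+\eta)-r(m,\beta+\eta)\bigr].
\]

\paragraph{Timing.}
Each user learns only her own capacity $\kappa$. All participants then submit
portfolios simultaneously. A user may open any number of accounts whose
commitments sum to at most $\kappa$. The entrant may submit any portfolio. Anyone
may submit the empty portfolio and receive zero.

\paragraph{Equilibrium convention.}
A policy assigns a distribution over feasible portfolios to each capacity, and
users randomize independently. Let $\eta$ be the resulting multiset of user
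messages. A mechanism and policy \emph{deter entry} if
\begin{equation}
 \E\,\Pi_{v_D}(\beta\mid\eta)\le0\qquad\text{for every portfolio }\beta .
 \label{eq:deter}
\end{equation}
They form a \emph{non-entry equilibrium} if, in addition, each user best
responds given her type and her presence in the market. When capacities are
i.i.d.\ and independent of $N$, she assigns probability
$(k+1)\Prb(N=k+1)/\E N$ to having $k$ rivals. Our construction for general
populations uses dominant strategies, so it requires no calculation of beliefs.

Let $QA$ and $QB$ be the users' total expected allocation and burden. Their
surplus per unit of supply is $v_CA-B$. They receive a \emph{discount} if
$B<v_DA$.

\section{The Screening Boundary: Infinite Divisibility}
\label{sec:boundary}

A random multiset or random variable is \emph{infinitely divisible} if, for every
$k$, it is distributed as a sum of $k$ i.i.d.\ objects of the same kind. A finite
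random multiset is infinitely divisible if and only if it is compound Poisson,
that is, the sum of a Poisson number of i.i.d.\ finite groups
\citep[Section~10.2]{Daley2008}. Poisson and negative binomial counts are
compound Poisson. A bounded count with positive mean is not.

We use one identity repeatedly. Let $\beta_0,\beta_1,\ldots$ be i.i.d.\
portfolios, let $L$ be an independent Poisson variable with mean $\lambda$, and
put $\eta=\beta_1+\dots+\beta_L$. Since
$k\Prb(L=k)=\lambda\Prb(L=k-1)$, symmetry gives Mecke's formula
\begin{equation}
 \E\sum_{i=1}^L f(\beta_i,\eta-\beta_i)=\lambda\,\E f(\beta_0,\eta)
 \label{eq:mecke}
\end{equation}
whenever $f(\beta_0,\eta)$ is integrable.

\begin{theorem}[Divisibility criterion]
\label{thm:boundary}
In the model of Section~\ref{sec:model}:
\begin{enumerate}
\item If $\xi$ is infinitely divisible, every mechanism and policy that deter
entry satisfy $B\ge v_DA$.
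\item If $\xi$ is not infinitely divisible, there is a non-entry equilibrium
with $B<v_DA$ in which users play dominant strategies.
\item Suppose that capacities are i.i.d., independent of $N$, and bounded below
by a constant exceeding $Qv_D$, and that $\Prb(N\ge2)>0$. The supremum of surplus
over non-entry equilibria equals $(v_C-v_D)\Prb(N\ge1)$ if $N$ is compound
Poisson, and is strictly larger otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1 and sketch of the rest]
Write $\xi$ as a sum of $L$ i.i.d.\ groups, where $L$ is Poisson with mean
$\lambda$. Let $\beta_i$ collect the accounts submitted by group $i$. Its burden
is at most the group size, which has finite mean. By \eqref{eq:mecke} and
\eqref{eq:deter},
\[
 Q(v_DA-B)=\E\sum_{i=1}^L\Pi_{v_D}(\beta_i\mid\eta-\beta_i)
 =\lambda\,\E\,\Pi_{v_D}(\beta_0\mid\eta)\le0 .
\]
For the converse, round capacities to a finite grid. If the rounded population
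is never empty, reward its smallest possible size. Otherwise, the logarithm of
its generating function has a negative coefficient, and the reciprocal of the
generating function yields a rebate that isolates this coefficient. Add a small
multiple of the rebate to a rule that charges $v_D$ per unit and gives users
strict incentives. Appendix~\ref{app:boundary} contains the complete proof.
\end{proof}

The rule in part 2 may withhold most of the supply. Under the assumptions of
part 3, the discount is obtained with no holdback, and charging the entrant's
value is optimal exactly when the population is infinitely divisible.

\section{The Optimal Rule: Pro-Rata Screening}
\label{sec:large}

Let the demand state $Z$ have an arbitrary law $P$ on $(0,\infty)$ with finite
mean, and let $z_0\ge0$ be the infimum of its support. Nobody observes $Z$. In
market $n$, the number of users given $Z$ is Poisson with mean $nZ$. Capacities
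are i.i.d.\ with mean $\bar\kappa$, independently of $Z$ and of the number of
users. Supply is $Q_n$, and liquidity relative to supply satisfies
\[
 c_n=\frac{n\bar\kappa}{Q_n}\longrightarrow c\in(0,\infty].
\]
Proportional supply gives finite $c$. A fixed supply gives $c=\infty$, which we
call abundant liquidity. Let $W_n$ be the supremum of $v_CA-B$ over all non-entry
equilibria of all mechanisms in market $n$.

A \emph{pro-rata rule} is given by two schedules $y$ and $\rho$. If commitments
sum to $n\bar\kappa T$, an account that commits $a$ receives
\begin{equation}
 x=\frac{a}{c_n}\,y(T),\qquad r=\frac{a}{c_n}\,\rho(T).
 \label{eq:prorata}
\end{equation}
Splitting or merging accounts changes nobody's payoff. If users commit fully,
$T$ is close to $Z$, and an entrant can move it to approximately $Z+b$ for any
$b\ge0$. This suggests the following program over bounded Borel functions
$y,\rho:[0,\infty)\to[0,\infty)$:
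\begin{equation}
\begin{aligned}
 V(c)=\sup_{y,\rho}\quad
   &S(y,\rho)\equiv\E\bigl[Z\bigl(v_Cy(Z)-\rho(Z)\bigr)\bigr]\\
 \text{s.t.}\quad
   &\pi(b)\equiv\E\bigl[v_Dy(Z+b)-\rho(Z+b)\bigr]\le0 &&\forall b\ge0,\\
   &zy(z)\le1,\qquad \rho(z)\le c &&\forall z\ge0 .
\end{aligned}
\label{eq:lp}
\end{equation}
The next lemma shows that the program bounds every mechanism at every market
size.

\begin{lemma}[One-dimensional reduction]
\label{lem:reduction}
If a mechanism and policy deter entry in market $n$, some pair $(y,\rho)$ that is
feasible in \eqref{eq:lp} at liquidity $c_n$ satisfies $A=\E[Zy(Z)]$ and
$B=\E[Z\rho(Z)]$.
\end{lemma}
\begin{proof}
Let $\eta_z$ collect the accounts of a Poisson number of users with mean $nz$,
all following the policy. Let $\beta$ be the portfolio of one further independent
user. Define
\[
 y(z)=\frac n{Q_n}\E\sum_{m\in\beta}x(m,\beta+\eta_z),\qquad
 \rho(z)=\frac n{Q_n}\E\sum_{m\in\beta}r(m,\beta+\eta_z).
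\]
Then $y\le n$ and $\rho\le c_n$. Both functions are Poisson averages of bounded
sequences and hence continuous. By \eqref{eq:mecke}, $Q_nzy(z)$ and $Q_nz\rho(z)$
are the users' total expected allocation and burden given $Z=z$. This proves
$zy(z)\le1$ and the formulas for $A$ and $B$.

Let the entrant submit an independent copy of $\eta_b$, and apply
\eqref{eq:mecke} to its simulated users. The sum of independent copies of
$\eta_z$ and $\eta_b$ is distributed as $\eta_{z+b}$, so the entrant's expected
payoff is $Q_nb\,\pi(b)$. Thus $\pi(b)\le0$ for $b>0$, and $\pi(0)\le0$ by
continuity.
\end{proof}

\paragraph{Why the dual is a convolution.}
Users weight demand states by $\mu(\mathrm dz)=zP(\mathrm dz)$, because more of
them are present when demand is high. Attach a finite positive measure $\Lambda$
on $[0,\infty)$ to the entrant constraints. The resulting mixture of deviations
weights states by the convolution $\nu=\Lambda*P$, and
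\begin{equation}
 S(y,\rho)-\int\pi\dd\Lambda
 =\int y\dd(v_C\mu-v_D\nu)+\int\rho\dd(\nu-\mu).
 \label{eq:lagrangian}
\end{equation}
Under the pointwise constraints in \eqref{eq:lp}, the right side is at most
\begin{equation}
 D_c(\Lambda)=\int\frac1z\dd(v_C\mu-v_D\nu)^+
              +c\int\!\dd(\nu-\mu)^+ ,
 \label{eq:dual}
\end{equation}
where $(\cdot)^+$ is the positive part of a signed measure and
$\infty\cdot0=0$. Neither $\mu$ nor $\nu$ has mass at zero.

\begin{theorem}[Large-market optimum]
\label{thm:optimal}
In the markets defined above, $W_n\le V(c_n)$ for every $n$, and
\[
 \lim_{n\to\infty}W_n=V(c)=\min_\Lambda D_c(\Lambda).
\]
For each $\varepsilon>0$, there are bounded Lipschitz schedules whose pro-rata
rule, for all large $n$, has a non-entry equilibrium with surplus at least
$V(c)-\varepsilon$. In it, each user strictly prefers committing her whole
capacity to any smaller total, and every positive total commitment gives the
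entrant a negative expected payoff.
\end{theorem}
\begin{proof}[Proof sketch]
Lemma~\ref{lem:reduction} gives the upper bound. A minimax argument closes the
duality gap and shows that Lipschitz schedules suffice. A small uniform charge
then makes the entrant's loss per unit committed uniformly positive, so
deterrence survives sampling noise in $T$. A single user has a vanishing effect
on $T$, so her payoff increases with her commitment.
Appendices~\ref{app:dual} and~\ref{app:implement} contain the complete proof.
\end{proof}

\paragraph{The price of open identity.}
Define the \emph{divisible share} of demand by
\begin{equation}
 \theta=\sup\Bigl\{\int\frac1z\dd(\Lambda*P):\ \Lambda*P\le\mu\Bigr\}.
 \label{eq:theta}
\end{equation}
Since $\int z^{-1}\dd\mu=1$, we have $\theta\in[0,1]$. Steutel's theorem states
that a nonnegative law $P$ with finite positive mean is infinitely divisible if
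and only if $\mu=\Lambda*P$ for some finite positive measure $\Lambda$ on
$[0,\infty)$ \citep{Steutel1973,Arratia2010}.

\begin{corollary}[The optimal price from primitives]
\label{cor:price}
The supremum in \eqref{eq:theta} is attained, and $V(\infty)=v_C-\theta v_D$.
Moreover:
\begin{enumerate}
\item $\theta=1$ if and only if $Z$ is infinitely divisible.
\item If $\E\exp(Z^{1+\varepsilon})<\infty$ for some $\varepsilon>0$, then
$\theta=\E[z_0/Z]$.
\item If $c<\infty$ and $cz_0>v_D$, then $V(c)\ge v_C-v_D$, with equality if and
only if $Z$ is infinitely divisible.
\end{enumerate}
\end{corollary}
\begin{proof}
The value $D_\infty(\Lambda)$ is finite exactly when $\nu\le\mu$, and it then
equals $v_C-v_D\int z^{-1}\dd\nu$. Theorem~\ref{thm:optimal} gives attainment and
the formula. When $\nu\le\mu$, this integral equals one exactly when $\nu=\mu$,
so Steutel's theorem gives part 1.

For part 2, the inequality $sZ\le Z^{1+\varepsilon}+s^{1+1/\varepsilon}$ for
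$s\ge0$ shows that $K(s)=\log\E e^{sZ}$ grows at most polynomially. Integrating
$e^{sz}$ against both sides of $\Lambda*P\le\mu$ gives
$\int e^{sb}\Lambda(\mathrm db)\le K'(s)$. If $\Lambda$ had mass on $(0,\infty)$,
then $K$ would grow exponentially. Hence $\Lambda$ is a mass $\lambda$ at zero,
and $\lambda P\le\mu$ holds exactly when $\lambda\le z_0$.

For part 3, rearranging \eqref{eq:dual} gives
\[
 D_c(\Lambda)-(v_C-v_D)=\int\frac{v_D}z\dd(\mu-\nu)^+
 +\int\Bigl(c-\frac{v_D}z\Bigr)\dd(\nu-\mu)^+
 +\int\frac1z\dd(v_D\nu-v_C\mu)^+ .
\]
All three measures live on $[z_0,\infty)$, where the integrands are positive. The
sum is therefore nonnegative and vanishes exactly when $\nu=\mu$. The minimum
over $\Lambda$ is attained, so Steutel's theorem applies again.
\end{proof}

Constant, gamma, and lognormal laws are infinitely divisible, as are Weibull laws
with shape at most one \citep{Thorin1977,SteutelVanHarn2004}. The corollary
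therefore gives the following limiting prices under abundant liquidity.
\begin{center}
\begin{tabular}{lc}
\hline
Law of $Z$ & Price per unit\\
\hline
Constant, gamma, lognormal, or Weibull with shape $\le1$ & $v_D$\\
Uniform on $(1,h)$ & $v_D\log h/(h-1)$\\
Uniform on $(0,1)$, or Weibull with shape $>1$ & $0$\\
\hline
\end{tabular}
\end{center}
The share $\theta$ is sensitive to the tails of demand, because abundant
liquidity supports large bets on rare states. Under the assumptions of part 3,
the gain over charging $v_D$ is instead a weighted variation distance from $\mu$
to the measures $\Lambda*P$.

\paragraph{Where holdback belongs.}
Penalizing only high demand produces no discount in these markets. If
$v_Dy-\rho$ is nonnegative below some $z^\circ\ge0$ and nonpositive above it,
then
\[
 v_DA-B=\E\bigl[Z\bigl(v_Dy(Z)-\rho(Z)\bigr)\bigr]\le z^\circ\pi(0)\le0 .
\]
A small entrant puts more weight than a user on thin markets, and it must be
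screened there. For the following demand laws, the three bands of
\citet{Odahara2026} appear in the opposite order.

\begin{proposition}[Lower-tail holdback]
\label{prop:bands}
Let $c<\infty$, and let $P$ have a density $p$ that is nondecreasing on a bounded
interval $[z_0,z_1]$ and zero elsewhere. Some $\lambda>0$ solves
\begin{equation}
 v_D\,\E\bigl[Z^{-1}\one\{Z\ge\lambda v_D/v_C\}\bigr]=c\,\Prb(Z<\lambda),
 \label{eq:cutoff}
\end{equation}
and program \eqref{eq:lp} is solved by
\[
 y(z)=z^{-1}\one\{\lambda v_D/v_C\le z\le z_1\},\qquad
 \rho(z)=c\,\one\{z<\lambda\text{ or }z>z_1\}.
\]
Every solution agrees with this one $P$-almost everywhere.
\end{proposition}
\begin{proof}
The left side of \eqref{eq:cutoff} minus the right side is continuous in
$\lambda$, positive near zero, and eventually equal to $-c$. A root exists, and
it gives $\pi(0)=0$. The function $f=v_Dy-\rho+c$ is nonnegative and vanishes
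above $z_1$. Since $p(z-b)\le p(z)$ for $z\le z_1$,
\[
 \pi(b)+c=\int_0^{z_1}f(z)p(z-b)\dd z\le\pi(0)+c .
\]
The pair is thus feasible. Take $\Lambda$ to be a mass $\lambda$ at zero. The
coefficients of $y$ and $\rho$ in \eqref{eq:lagrangian}, relative to $P$, are
$v_Cz-v_D\lambda$ and $\lambda-z$. The pair maximizes \eqref{eq:lagrangian}
pointwise and has $\int\pi\dd\Lambda=0$, so it is optimal. Both coefficients are
nonzero $P$-almost everywhere, which gives uniqueness.
\end{proof}

On the support of demand, the optimum retains and withholds at the bottom,
retains and allocates in the middle, and refunds and allocates at the top. Some
bands may be empty. In the limit program, upper-tail holdback survives only as a
threat against totals that genuine demand never reaches. The contrast with
\citet{Odahara2026} reflects the population law: when the number of users is
known, an entrant faces one more rival than a user does.

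\section{Private Values and Robustness}
\label{sec:values}

Keep the markets of Section~\ref{sec:large}, but let each user privately draw a
value from $0<v_1<\dots<v_J$ with positive probabilities $g=(g_1,\dots,g_J)$,
independently of everything else. Policies may depend on values. Summarize an
outcome by its \emph{menu} $(X_j,R_j)_{j\le J}$, where $Q_ng_jX_j$ and
$Q_ng_jR_j$ are the total expected allocation and burden of users with value
$v_j$. A menu is \emph{attainable} if it is the limit, as $n\to\infty$, of menus
of non-entry equilibria.

\begin{theorem}[Entry imposes a single price floor]
\label{thm:values}
Suppose that $c=\infty$, $z_0=0$, and $v_J>v_D$. A nonnegative menu with
$\sum_jg_jX_j=1$ is attainable if and only if
\begin{equation}
 v_iX_i-R_i\ge0,\qquad v_iX_i-R_i\ge v_iX_j-R_j
 \qquad\text{for all $i$ and all $j\ne i$},
 \label{eq:ic}
\end{equation}
and
\begin{equation}
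 \sum_jg_jR_j\ge\theta v_D .
 \label{eq:floor}
\end{equation}
\end{theorem}
\begin{proof}[Proof sketch]
Necessity follows from users' incentives and Lemma~\ref{lem:reduction}. For
sufficiency, offer one pro-rata tier for each value. An entrant that spreads its
commitments across tiers in the proportions $g$ is deterred as in
Theorem~\ref{thm:optimal}. A charge on departures from those proportions deters
other large entrants, and a charge in very thin markets deters small ones. The
last two charges cost users arbitrarily little. Appendix~\ref{app:values}
contains the complete proof.
\end{proof}

Conditions \eqref{eq:ic} are needed even when there is no entrant, so
\eqref{eq:floor} is the entire cost of entry. In particular, a single tier may be
priced far below the floor. Take gamma demand, so that $\theta=1$, and let
$(v_1,v_2,v_D)=(1,4,2)$. In the limit, the operator can distribute one third of
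the supply by a free lottery open to all users and sell the rest to high-value
users at a unit price of $3$. An entrant cannot take an appreciable share of the
free lottery unnoticed unless it also buys the expensive tier.

\paragraph{Free entry.}
Suppose that some entrants are active in an equilibrium, submitting a finite
random multiset $\omega$ independent of the users, and that a further entrant has
no profitable portfolio. Replace $x(m,\eta)$ and $r(m,\eta)$ by
$\E\,x(m,\eta+\omega)$ and $\E\,r(m,\eta+\omega)$. The new mechanism withholds
what the active entrants would have received. It leaves the payoff of every user
portfolio unchanged and satisfies \eqref{eq:deter}. Such equilibria therefore
give users nothing beyond non-entry equilibria.

\section{Conclusion}

With linear payoffs and a known prior, an operator can exclude an uninformed
scalable entrant at a discount exactly when the user population is not infinitely
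divisible. In large Poisson markets, total commitment is the only statistic it
needs for common-value users, and with abundant liquidity the optimal price is
the divisible share of the entrant's value. Several standard models of demand,
including Poisson and negative binomial counts, admit no discount under any
anonymous mechanism that deters entry. In those markets a lower average price
requires a tool outside the model, such as evidence that the entrant cannot
forge.

\clearpage
\appendix
\setcounter{theorem}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
{\Large\bfseries Technical Appendix}
\end{center}

For a vector, $|\cdot|$ denotes the $\ell_1$ norm.

\section{Complete Proof of the Divisibility Criterion}
\label{app:boundary}

Part 1 of Theorem~\ref{thm:boundary} was proved in the main text. The other parts
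use the following rebate.

\begin{lemma}[Separating rebate]
\label{lem:rebate}
If a random vector $\mathbf N\in\mathbb Z_+^d$ is not compound Poisson, there is
a finitely supported $u:\mathbb Z_+^d\to\mathbb R$ such that
\[
 \E\,u(\mathbf N+b)\le0\quad\text{for all }b\in\mathbb Z_+^d\setminus\{0\},
 \qquad \E\bigl[\,|\mathbf N|\,u(\mathbf N)\bigr]>0 .
\]
\end{lemma}
\begin{proof}
Write $p(k)=\Prb(\mathbf N=k)$. If $p(0)=0$, let $n_0\ge1$ be the smallest
possible value of $|\mathbf N|$ and take $u(k)=\one\{|k|=n_0\}$.

Suppose that $p(0)>0$, and put $G(s)=\sum_kp(k)s^k$. Define the formal power
series
\[
 \log\frac{G(s)}{p(0)}=\sum_{b\ne0}\ell(b)s^b,\qquad
 \frac1{G(s)}=\sum_k\bar p(k)s^k,
\]
and extend $p$ and $\bar p$ by zero outside $\mathbb Z_+^d$. If every $\ell(b)$
were nonnegative, summing the coefficients of
$G=p(0)\exp(\sum_b\ell(b)s^b)$ would give $\sum_b\ell(b)=-\log p(0)$. Then
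$G(s)=\exp\sum_b\ell(b)(s^b-1)$ would be compound Poisson. Hence $\ell(b^*)<0$
for some $b^*\ne0$.

Set $u(k)=-\bar p(b^*-k)$, which vanishes unless $k\le b^*$. Since
$G\cdot(1/G)=1$,
\[
 \E\,u(\mathbf N+b)=-\sum_kp(k)\bar p(b^*-b-k)=-\one\{b=b^*\}.
\]
Applying $\sum_js_j\,\partial/\partial s_j$ to $\log(G/p(0))$ gives Katti's
recursion $|k|p(k)=\sum_{b\ne0}|b|\ell(b)p(k-b)$. Multiply by $u(k)$ and sum over
the finitely many $k\le b^*$:
\[
 \E\bigl[\,|\mathbf N|\,u(\mathbf N)\bigr]
 =\sum_{b\ne0}|b|\ell(b)\,\E\,u(\mathbf N+b)=-|b^*|\ell(b^*)>0. \qedhere
\]
\end{proof}

\subsection{General populations: part 2}

Obtain $\xi_d$ from $\xi$ by rounding capacities down to multiples of $1/d$ and
deleting zeros. Then $\xi_d\to\xi$ almost surely. Some $\xi_d$ is not infinitely
divisible. Otherwise, fix $k$ and write each $\xi_d$ in law as a sum of $k$
i.i.d.\ multisets in $[0,1]$. The size of a summand is stochastically dominated by
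$N$, so the laws of the summands are tight. A subsequential limit would express
$\xi$ as a sum of $k$ i.i.d.\ multisets, for every $k$, contrary to assumption.

Fix such a $d$. Let $\mathbf N\in\mathbb Z_+^d$ count the points of $\xi_d$ at
each level, and take $u$ from Lemma~\ref{lem:rebate}. The messages are
$j=1,\dots,d$, and message $j$ commits $j/d$. When the submitted count vector is
$k$, an account sending $j$ receives
\[
 x=\alpha j2^{-|k|},\qquad r=v_Dx-\varepsilon u(k),\qquad
 \text{where }\alpha=\min\{Q,1/v_D\}/d .
\]
Total allocation is at most $\alpha d|k|2^{-|k|}\le Q$, and $0<v_Dx<j/d$. Since
$u$ has finite support, the mechanism is feasible for small $\varepsilon>0$.

A user with capacity $\kappa$ chooses a count vector $b$ with
$\sum_jjb_j\le\lfloor d\kappa\rfloor$. Against rival counts $k$, she receives
\[
 (v_C-v_D)\alpha\,2^{-|k|-|b|}\sum_jjb_j+\varepsilon|b|\,u(k+b).
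\]
If $\lfloor d\kappa\rfloor=0$, only the empty portfolio is feasible. Otherwise
the first term is uniquely maximized by one account sending
$\lfloor d\kappa\rfloor$. The second term vanishes for all $b$ unless $k$ lies in
a fixed finite set, and users have finitely many portfolios. A single small
$\varepsilon>0$ therefore preserves the maximizer for all $k$ and $\kappa$.

These dominant strategies produce the counts $\mathbf N$. An entrant portfolio
$b$ earns $\varepsilon|b|\,\E\,u(\mathbf N+b)\le0$, while
$Q(v_DA-B)=\varepsilon\,\E[\,|\mathbf N|\,u(\mathbf N)]>0$. \qed

\subsection{Full allocation: part 3}

Let $\underline\kappa>Qv_D$ be the lower bound on capacities. Take $u=0$ if $N$
is compound Poisson. Otherwise take $u$ from Lemma~\ref{lem:rebate}, applied to
$N$ with $d=1$. Messages are commitments in $[\underline\kappa,1]$. Given $k$
commitments $a_1,\dots,a_k$, set
\[
 x_i=\frac{Qa_i^2}{\sum_ja_j^2},\qquad r_i=v_Dx_i-\varepsilon u(k).
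\]
Because $Qv_D\underline\kappa^2/k\le v_Dx_i\le Qv_D<\underline\kappa$ and $u$ has
finite support, this is feasible for small $\varepsilon>0$.

Suppose that all other users commit fully from one account. Under a user's
beliefs, which do not depend on her capacity, let $N'$ be the number of rivals
and $Y$ the sum of their squared capacities. If she opens $j\ge1$ accounts whose
squared commitments sum to $w$, she receives
\[
 (v_C-v_D)Q\,h(w)+\varepsilon j\,\E\,u(N'+j),\qquad h(w)=\E\frac{w}{w+Y}.
\]
Since $\Prb(N\ge2)>0$, the derivative of $h$ on $[\underline\kappa^2,1]$ is at
least $\E[Y/(1+Y)^2]>0$. Full commitment is thus the best single account. Two or
more accounts give $w\le\kappa^2-2\underline\kappa^2$. Both splitting and
abstaining therefore lower the first term by an amount bounded away from zero,
uniformly in $\kappa$. As $j\le1/\underline\kappa$, neither is profitable for
small $\varepsilon$.

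An entrant with $j\ge1$ accounts earns $\varepsilon j\,\E\,u(N+j)\le0$. We have
constructed a non-entry equilibrium with surplus
\[
 (v_C-v_D)\Prb(N\ge1)+\frac\varepsilon Q\,\E[Nu(N)].
\]
The last term is positive if $N$ is not compound Poisson. If $N$ is compound
Poisson, so is $\xi$, and part 1 bounds surplus by
$(v_C-v_D)A\le(v_C-v_D)\Prb(N\ge1)$. \qed

\section{Strong Duality for the Limit Program}
\label{app:dual}

\begin{lemma}[Duality and regular schedules]
\label{lem:dual}
For every $c\in(0,\infty]$, $V(c)=\min_\Lambda D_c(\Lambda)$. The value is
approached by feasible pairs that are bounded and Lipschitz, with $y$ compactly
supported.
\end{lemma}
\begin{proof}
By \eqref{eq:lagrangian}, $V(c)\le D_c(\Lambda)$ for every finite positive
$\Lambda$.

Put $c_0=\min\{c,1\}$ and $M=v_C/c_0+\E Z$. Let $\mathcal K$ be the set of
positive measures on $[0,\infty)$ with mass at most $M$. It is convex and
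weak$^*$ compact in the dual of $C_0([0,\infty))$. Let $\mathcal C$ be the convex
set of nonnegative, compactly supported Lipschitz pairs with $zy(z)\le1$ and
$\rho\le c$. For a pair in $\mathcal C$, the function $\pi$ is continuous and
vanishes for large $b$. Hence \eqref{eq:lagrangian} is affine and weak$^*$
continuous in $\Lambda$. It is also affine and sup-norm continuous in $(y,\rho)$.
For a function that is separately affine and continuous on two convex sets, one
of them compact, the minimum over the compact set and the supremum over the other
can be exchanged \citep{Sion1958}.

For fixed $\Lambda$, the supremum of \eqref{eq:lagrangian} over $\mathcal C$ is
$D_c(\Lambda)$. Indeed, by regularity, the mass of the positive part of a locally
finite signed measure on $(0,\infty)$ is the supremum of its integrals against
compactly supported Lipschitz functions with values in $[0,1]$. Apply this to
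$zy(z)$ with the measure $z^{-1}(v_C\mu-v_D\nu)$, and to multiples of $\rho$ with
the measure $\nu-\mu$. The exchange therefore gives
\begin{equation}
 \min_{\Lambda\in\mathcal K}D_c(\Lambda)
 =\sup_{(y,\rho)\in\mathcal C}\Bigl[S(y,\rho)-M\max_{b\ge0}\pi(b)\Bigr].
 \label{eq:minimax}
\end{equation}

Take $(y,\rho)\in\mathcal C$, and let $\delta=\max_b\pi(b)\ge0$ and
$t=\delta/(\delta+c_0)$. The pair $(1-t)(y,\rho)+t(0,c_0)$ is feasible, because
its entrant payoff is at most $(1-t)\delta-tc_0=0$. Since $S(y,\rho)\le v_C$, its
objective is at least
\[
 S(y,\rho)-t(v_C+c_0\E Z)\ge S(y,\rho)-M\delta .
\]
Thus feasible pairs with the stated regularity come arbitrarily close to, or
exceed, the value in \eqref{eq:minimax}. Weak duality completes the proof.
\end{proof}

\section{Implementation in Finite Markets}
\label{app:implement}

The next lemma is stated for the $J$ values of Section~\ref{sec:values}. The
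common-value model is the case $J=1$, $v_1=v_C$. In a \emph{tiered} pro-rata
rule, each account names a tier $j$ and a commitment $a$. Let $n\bar\kappa T_j$
be the total committed to tier $j$, and let $T=(T_1,\dots,T_J)$. The account
receives $ay_j(T)/c_n$ and forfeits $a\rho_j(T)/c_n$.

\begin{lemma}[Implementation]
\label{lem:implement}
Let $y_j,\rho_j:\mathbb R_+^J\to[0,\infty)$ be bounded and Lipschitz, with
$\sum_jt_jy_j(t)\le1$ for all $t$ and $\sup\rho_j<c$ for all $j$. Suppose that:
\begin{enumerate}
\item the menu $X_j=\E[Zy_j(Zg)]$, $R_j=\E[Z\rho_j(Zg)]$ satisfies every
inequality in \eqref{eq:ic} strictly;
\item for some $\delta>0$ and all $b\in\mathbb R_+^J$,
\begin{equation}
 \sum_jb_j\,\E\bigl[(v_Dy_j-\rho_j)(Zg+b)\bigr]\le-\delta|b| .
 \label{eq:margin}
\end{equation}
\end{enumerate}
Then, for all large $n$, the tiered rule has a non-entry equilibrium in which a
user with value $v_i$ commits her whole capacity to tier $i$. Every other vector
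of tier totals is strictly worse for her, and every nonzero vector of tier totals
gives the entrant a negative payoff. The equilibrium menus converge to $(X,R)$.
\end{lemma}
\begin{proof}
Total allocation is $Q_n\sum_jT_jy_j(T)\le Q_n$, and $\rho_j\le c_n$ for large
$n$. The rule is therefore feasible. Under the proposed policy and given $Z$,
$T_j$ has mean $g_jZ$ and variance at most $Z/(n\bar\kappa)$. Hence
$\E|T-Zg|\to0$. It follows that $\E[T_jy_j(T)]\to g_jX_j$ and
$\E[T_j\rho_j(T)]\to g_jR_j$, so the menus converge.

An entrant with tier totals $n\bar\kappa b$ earns
$Q_n\sum_jb_j\E[(v_Dy_j-\rho_j)(T+b)]$. By the Lipschitz property, replacing $T$
by $Zg$ changes each expectation by $o(1)$, uniformly in $b$. For large $n$, the
payoff is thus at most $-Q_n\delta|b|/2$ for all $b$.

A user believes that the demand state is a variable $Z^*$ with law $\mu/\E Z$,
and that her rivals are Poisson with mean $nZ^*$ given $Z^*$. Their normalized
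totals $T^*$ satisfy $T^*-Z^*g\to0$ in probability. With
$w_{ij}=v_iy_j-\rho_j$, bounded convergence gives
\[
 \E\,w_{ij}(T^*)\longrightarrow\gamma_{ij}\equiv\frac{v_iX_j-R_j}{\E Z}.
\]
If her value is $v_i$ and her tier totals are $a\in\mathbb R_+^J$, then $c_n$
times her payoff is
\[
 \sum_j\gamma_{ij}a_j+\sum_ja_j
 \Bigl[\E\,w_{ij}\Bigl(T^*+\frac a{n\bar\kappa}\Bigr)-\gamma_{ij}\Bigr].
\]
On $\{|a|\le1\}$, each bracket has supremum norm and Lipschitz constant tending
to zero. The second sum therefore has Lipschitz constant $o(1)$.

Let $\gamma>0$ be the least of the numbers $\gamma_{ii}$ and
$\gamma_{ii}-\gamma_{ij}$, $j\ne i$. Let $a^*$ put the whole capacity $\kappa$ in
tier $i$. For $|a|\le\kappa$, moving from $a^*$ to $a$ lowers the first sum by
\[
 \gamma_{ii}(\kappa-|a|)+\sum_{j\ne i}(\gamma_{ii}-\gamma_{ij})a_j
 \ge\gamma(\kappa-a_i)\ge\frac\gamma2\,|a-a^*| .
\]
For all large $n$, uniformly in $\kappa$, $a^*$ is thus the unique maximizer.
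\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Lemma~\ref{lem:reduction} gives $W_n\le V(c_n)$, and Lemma~\ref{lem:dual} gives
the dual formula. Mixing feasible pairs shows that $V$ is concave on
$(0,\infty)$. It is also bounded, hence continuous there, and it is at most
$V(\infty)$. Thus $\limsup_nW_n\le V(c)$.

For small $\alpha>0$, the pair $y(z)=\alpha/(1+z)$, $\rho=v_Dy$ is feasible, so
$V(c)>0$. Given $\varepsilon>0$, take a bounded Lipschitz feasible pair with
objective above $\max\{0,V(c)-\varepsilon/2\}$. Mix it with $(0,c_0/2)$, where
$c_0=\min\{c,1\}$, using a weight $t>0$ small enough to preserve this strict
inequality. The new pair has $\sup\rho<c$ and $\pi\le-tc_0/2$, and its objective
is positive. Lemma~\ref{lem:implement} with $J=1$ gives the asserted equilibria
of the rule \eqref{eq:prorata}. Their surplus exceeds $V(c)-\varepsilon$ for
large $n$.
\end{proof}

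\section{Complete Proof of the Price-Floor Characterization}
\label{app:values}

We prove Theorem~\ref{thm:values}. Let $\Lambda$ attain \eqref{eq:theta}, and put
$\nu=\Lambda*P\le\mu$. For any feasible pair in \eqref{eq:lp}, with
$A=\int y\dd\mu$ and $B=\int\rho\dd\mu$,
\begin{equation}
 B\ge\int\rho\dd\nu\ge v_D\int y\dd\nu
 =v_D\Bigl(A-\int y\dd(\mu-\nu)\Bigr)\ge v_D(A-1+\theta).
 \label{eq:pricebound}
\end{equation}
The second inequality is $\int\pi\dd\Lambda\le0$, and the last uses
$y(z)\le1/z$.

\subsection{Necessity}

Consider a non-entry equilibrium in market $n$. By \eqref{eq:mecke},
$(X_j,R_j)$ is $n\E Z/Q_n$ times the interim allocation and burden of a user with
value $v_j$, averaged over capacities. All users have the same beliefs. Each can
abstain or copy the portfolio of another value at her own capacity. Averaging
these incentive constraints over capacities gives \eqref{eq:ic}.
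Lemma~\ref{lem:reduction} applies with values treated as private randomization,
so \eqref{eq:pricebound} holds for $A=\sum_jg_jX_j$ and $B=\sum_jg_jR_j$. Passing
to a limit with $A=1$ gives \eqref{eq:ic} and \eqref{eq:floor}.

\subsection{Sufficiency}

The attainable menus form a closed set, by a diagonal argument. It is therefore
enough to find attainable menus arbitrarily close to the given one.

\paragraph{Strict inequalities.}
Mix the menu, with small weight, with the menu that has $X_J=1/g_J$,
$R_J=v_J/g_J$, and all other entries zero. This preserves \eqref{eq:ic} and makes
\eqref{eq:floor} strict, because $v_J>v_D\ge\theta v_D$. Next mix, with a much
smaller weight, with $X_j=v_j/\bar v$ and $R_j=v_j^2/(2\bar v)$, where
$\bar v=\sum_jg_jv_j$. That menu satisfies \eqref{eq:ic} strictly. Both steps
preserve full allocation. We may thus assume that all entries are positive, that
\eqref{eq:ic} is strict, and that $\bar R\equiv\sum_jg_jR_j>\theta v_D$.

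\paragraph{The base schedules.}
Fix any auxiliary value $v_C>v_D$. Lemma~\ref{lem:dual} and
Corollary~\ref{cor:price} give bounded Lipschitz feasible pairs, with $y$
compactly supported, along which $v_CA-B\to v_C-\theta v_D$. By
\eqref{eq:pricebound},
\[
 v_CA-B\le v_C-\theta v_D-(v_C-v_D)(1-A).
\]
Since $A\le1$, it follows that $A\to1$ and $B\to\theta v_D$. Choose such a pair
with $A$ as close to one as desired and $B<\bar R$. Add to $\rho$ the constant
$\delta_0>0$ that makes $\E[Z\rho(Z)]=\bar R$. Now $\rho\ge\delta_0$ and
$\pi\le-\delta_0$ everywhere.

\paragraph{Two additional charges.}
For $\varepsilon>0$, let $\phi(z)$ be the multiple of $\max\{\varepsilon-z,0\}$
for which
\[
 \E\,\phi(Z)=1+v_D\,\bigl(\max_jX_j\bigr)\,\sup y .
\]
It exists because $z_0=0$. Moreover, $\E[Z\phi(Z)]\le\varepsilon\,\E\,\phi(Z)$,
which is as small as desired. For $t\in\mathbb R_+^J$, put
\[
 s(t)=\sum_jX_jt_j,\qquad \psi(t)=\min\bigl\{1,\bigl|\,t-|t|g\,\bigr|\bigr\}.
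\]
Then $s(g)=1$ and $\psi(Zg+b)=\psi(b)$ for $b\in\mathbb R_+^J$. For a constant
$C>0$, define
\[
 y_j(t)=X_j\,y(s(t)),\qquad
 \rho_j(t)=\frac{R_j}{\bar R}\,\rho(s(t))+\phi(s(t))+C\psi(t).
\]
These functions are bounded and Lipschitz, and
$\sum_jt_jy_j(t)=s(t)y(s(t))\le1$. Their menu is
$\bigl(AX_j,\ R_j+\E[Z\phi(Z)]\bigr)_{j\le J}$, whatever the value of $C$. It is
arbitrarily close to $(X,R)$, so we may take it to satisfy \eqref{eq:ic}
strictly. By Lemma~\ref{lem:implement}, it remains to choose $C$ so that
\eqref{eq:margin} holds.

\paragraph{Deterrence.}
Write $b=\tau e$, with $\tau\ge0$ and $e$ in the unit simplex $\Delta$. Put
$w(e)=\sum_je_jR_j/\bar R$. The left side of \eqref{eq:margin} equals
$\tau[H(\tau,e)-C\psi(\tau e)]$, where
\[
 H(\tau,e)=\E\Bigl[\bigl(v_Ds(e)\,y-w(e)\,\rho-\phi\bigr)
                  \bigl(Z+\tau s(e)\bigr)\Bigr]
\]
is continuous. Since $y$ has compact support and $s(e)\ge\min_jX_j>0$, there is
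$\tau_1$ such that
\[
 H(\tau,e)\le-\delta_0\min_jR_j/\bar R<0
 \qquad\text{for all }\tau\ge\tau_1,\ e\in\Delta .
\]
On the compact set $[0,\tau_1]\times\Delta$, $\psi(\tau e)$ vanishes only if
$\tau=0$ or $e=g$. In the first case $H\le-1$, by the choice of $\phi$. In the
second, $s(g)=w(g)=1$ gives $H\le\pi(\tau)\le-\delta_0$. Hence $\psi(\tau e)$ is
bounded away from zero on the compact subset where $H\ge0$. For large $C$, the
continuous function $H-C\psi$ is therefore negative on all of
$[0,\tau_1]\times\Delta$, and so it has a negative maximum there. Together with
the bound for $\tau\ge\tau_1$, this proves \eqref{eq:margin}. \qed

\end{document}
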